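\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prob}[1]{\mathsf{Prob}\left\{#1\right\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short convergence proof for minibatch stochastic
subgradient-based projection algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the minibatch subgradient projection method of
Necoara and Nedi\'c for a possibly infinite system of convex
inequalities. They proved sublinear and linear rates for three
extrapolated stepsizes, with a separate descent lemma for each. We
obtain all these rates, with the same constants, from one inequality.
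Its remainder is zero for the adaptive stepsize, nonpositive for one
constant stepsize, and nonpositive on average for the other. The proof
is self-contained, uses no martingale convergence theorem, and needs
fewer hypotheses. The same inequality shows that, under independent
sampling, the adaptive stepsize attains the minibatch speedup that their
analysis gives only for a stepsize computed from a global constant of
the problem.
\end{abstract}

\section{Introduction}
\noindent The convex feasibility problem asks for a point common to a
family of closed convex sets. Projection methods, which go back to work
on linear equations \cite{Kac37} and inequalities \cite{MS54}, solve it
by looking at a few sets at a time. When a set is described by a convex
inequality, the projection can be replaced by Polyak's subgradient step
\cite{Pol69}, and the inequality can be picked at random \cite{Pol01}.
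Necoara and Nedi\'c \cite{NN19} average $N$ such random steps and
lengthen the average by one of three extrapolation rules. Their main
result, stated as Theorems 4--9 of \cite{NN19}, gives a sublinear and a
linear rate for each rule and quantifies the effect of the minibatch.

\noindent\textit{Contributions}.
We give a simpler proof of this result in full. The original proof is
elementary, but it estimates the decrease of the distance separately for
each rule. For almost sure convergence and the bound in probability it
quotes a supermartingale convergence lemma from \cite{Pol87}. We
simplify both parts. First, we write every rule as
$\beta_k=(2-\delta)/\lambda_k$ and substitute
$2=\delta+\beta_k\lambda_k$ in the expansion of the squared distance.
This produces the required decrease for all three rules at once, and
only the sign of a remainder is left to check. Second, we prove the
bound in probability by a short induction and read off almost sure
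convergence from it, so no convergence lemma is needed. Two hypotheses
of \cite{NN19} drop out along the way (Remark~\ref{rem-compare}). We
also obtain a better rate for the adaptive rule
(Theorem~\ref{thm-adaptive}).

\noindent\textit{Content}.
Section~\ref{sec-problem} sets up the problem.
Section~\ref{sec-method} describes the method, proves the rates, and
then discusses earlier work and the effect of minibatching.
Section~\ref{sec-concl} concludes.

\noindent\textit{Notation}.
The space $\R^n$ carries the Euclidean inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The symbols $\Pi_Y$
and $\dist(\cdot,Y)$ stand for the projection onto and the distance to a
closed convex set $Y$. For a convex function $g$, the subdifferential is
$\partial g$ and the positive part is $g^+$. The indicator of an event
$B$ is $\mathbf 1_B$. Relations between random variables hold almost
surely (a.s.).

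\section{Problem, assumptions and preliminaries}
\label{sec-problem}
\noindent Given a set $Y\subseteq\R^n$ and functions
$g_\omega:\R^n\to\R\cup\{+\infty\}$ indexed by an arbitrary set
$\Omega$, we seek a point of
\[
X^*=\{x\in Y\mid g_\omega(x)\le0\ \text{ for all }\omega\in\Omega\}.
\]
The following two assumptions are those of \cite{NN19}.

\begin{assumption}\label{as-problem}
The set $Y$ is closed and convex, and $X^*\ne\emptyset$. Every
$g_\omega$ is convex and lower semicontinuous, and the relative interior
of its domain contains $Y$.
\end{assumption}

\begin{assumption}\label{as-bounded}
All subgradients of all $g_\omega$ at points of $Y$ have norm at most
$M_g$, where $M_g>0$.
\end{assumption}

\noindent Fix any selection $d_\omega(x)\in\partial g_\omega(x)$ on $Y$.
As usual, $g_\omega(x)$ and $d_\omega(x)$ are understood to be
measurable in $(\omega,x)$. Polyak's step at $x\in Y$ is
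\[
u_\omega(x)=\frac{g_\omega(x)}{\|d_\omega(x)\|^2}\,d_\omega(x)
\quad\text{if }g_\omega(x)>0,
\]
and $u_\omega(x)=0$ otherwise. If $g_\omega(x)>0$ and $y\in X^*$, the
subgradient inequality gives
$\langle d_\omega(x),x-y\rangle\ge g_\omega(x)$, so in particular
$d_\omega(x)\ne0$. Multiplying by $g_\omega(x)/\|d_\omega(x)\|^2$ and
using Assumption~\ref{as-bounded}, we get
\begin{equation}\label{eq-cut}
\langle u_\omega(x),x-y\rangle\ge\|u_\omega(x)\|^2
\ge\frac{(g_\omega^+(x))^2}{M_g^2}
\quad\forall y\in X^*.
\end{equation}
This also holds, trivially, if $g_\omega(x)\le0$. By the
Cauchy--Schwarz inequality it implies
\begin{equation}\label{eq-size}
g_\omega^+(x)/M_g\le\|u_\omega(x)\|\le\dist(x,X^*).
\end{equation}
Given a distribution $\pi$ on $\Omega$, infeasibility is measured by
\[
G(x)=\E_{\omega\sim\pi}[g_\omega^+(x)].
\]
On $Y$ this function is convex, nonnegative and, by \eqref{eq-size},
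finite.

\section{Minibatch subgradient projection method}
\label{sec-method}
\noindent In this notation the method of \cite{NN19}, with minibatch
size $N\ge1$, reads as follows.

\begin{center}
\framebox{\parbox{8cm}{
\begin{center}\textbf{Algorithm \texttt{M-SSP}}\end{center}
Start from a random $x_0\in Y$ with $\E[\|x_0\|^2]<\infty$. At iteration
$k\ge0$, draw a batch $J_k=(\omega_k^1,\dots,\omega_k^N)$ and set
\begin{align*}
&u_k^i=u_{\omega_k^i}(x_k),\qquad
\bar u_k=\frac1N\sum_{i=1}^Nu_k^i,\\
&x_{k+1}=\Pi_Y[x_k-\beta_k\bar u_k].
\end{align*}
}}
\end{center}

\noindent Let $\F_{k-1}$ be the sigma-field generated by
$x_0,J_0,\dots,J_{k-1}$, and write
$\E_k[\cdot]=\E[\,\cdot\mid\F_{k-1}]$. We speak of \emph{independent
sampling} when, given $\F_{k-1}$, the entries of $J_k$ are independent
with law $\pi$. Unless this is stated, they may be dependent.

The stepsizes involve three parameters. Let $L$ and $L_N$ be the
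smallest nonnegative constants such that
\begin{align*}
\big\|\E_{\omega\sim\pi}[u_\omega(x)]\big\|^2
&\le L\;\E_{\omega\sim\pi}\big[\|u_\omega(x)\|^2\big],\\
\Big\|\frac1N\sum_{i=1}^Nu_{\omega^i}(x)\Big\|^2
&\le L_N\cdot\frac1N\sum_{i=1}^N\|u_{\omega^i}(x)\|^2
\end{align*}
for all $x\in Y$ and all batches $(\omega^1,\dots,\omega^N)$ that can be
drawn. Both are at most $1$ by Jensen's inequality. We exclude the
trivial case $L_N=0$, in which no sampled constraint is ever violated.
Next, put
\[
a_k=\frac1N\sum_{i=1}^N\|u_k^i\|^2,\qquad
L_N^k=\frac{\|\bar u_k\|^2}{a_k}.
\]
If $a_k>0$, averaging \eqref{eq-cut} shows that $\bar u_k\ne0$, so
$0<L_N^k\le L_N$. If $a_k=0$, then $x_{k+1}=x_k$ for any stepsize, and
we set $L_N^k=L_N$.

Fix $\delta\in(0,2)$. The three rules of \cite{NN19} all have the form
\[
\beta_k=\frac{2-\delta}{\lambda_k},\qquad 0<\lambda_k\le\cL,
\]
with $\lambda_k$ and the constant $\cL$ given by the table below, where
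$\Lambda_N=1/N+(1-1/N)L$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccl}
\hline
rule & $\lambda_k$ & $\cL$ & sampling\\
\hline
(i) extrapolated & $\Lambda_N$ & $\Lambda_N$ & independent\\
(ii) minibatch & $L_N$ & $L_N$ & arbitrary\\
(iii) adaptive & $L_N^k$ & $L_N$ & arbitrary\\
\hline
\end{tabular}
\end{center}
Only the linear rate needs the following regularity condition.

\begin{assumption}\label{as-regular}
For some $c\in(0,\infty)$, a.s.\ for all $k\ge0$ and $y\in Y$,
\[
\dist^2(y,X^*)\le
c\,\E_k\Big[\frac1N\sum_{i=1}^N(g^+_{\omega_k^i}(y))^2\Big].
\]
\end{assumption}

\noindent Here $\E_k$ integrates against the conditional law of $J_k$,
so we may take $y=x_k$. By Jensen's inequality,
Assumption~\ref{as-regular} follows from the condition
$\dist^2(y,X^*)\le c\,(\E_k[g^+_{\omega_k^i}(y)])^2$, which is used in
\cite{NN19} for every $i$ and at every iteration.

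\subsection{Convergence analysis}
\noindent We begin with a descent relation common to the three rules.
Set
\begin{gather*}
v_k=\dist^2(x_k,X^*),\qquad
\gamma=\frac{\delta(2-\delta)}{\cL M_g^2},\\
h_k=\E_k\Big[\frac1N\sum_{i=1}^N(g^+_{\omega_k^i}(x_k))^2\Big].
\end{gather*}

\begin{lemma}\label{lem-descent}
Under Assumptions~\ref{as-problem}--\ref{as-bounded}, each of the rules
(i)--(iii) gives
\begin{equation}\label{eq-descent}
\E_k[v_{k+1}]\le v_k-\gamma h_k\qquad\forall k\ge0.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $y\in X^*$. Averaging \eqref{eq-cut} over the batch gives
$\langle\bar u_k,x_k-y\rangle\ge a_k$. Since $\Pi_Y$ is nonexpansive and
fixes $y$,
\[
\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\beta_ka_k+\beta_k^2\|\bar u_k\|^2.
\]
Substitute $2=\delta+\beta_k\lambda_k$ in the middle term and minimize
over~$y$:
\begin{equation}\label{eq-key}
v_{k+1}\le v_k-\delta\beta_ka_k
+\underbrace{\beta_k^2\big(\|\bar u_k\|^2-\lambda_ka_k\big)}_{r_k}.
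\end{equation}
From $\beta_k\ge(2-\delta)/\cL$ and \eqref{eq-cut} we have
$\E_k[\delta\beta_ka_k]\ge\gamma h_k$. It remains to see that
$\E_k[r_k]\le0$. By definition, $r_k=0$ under (iii) and $r_k\le0$ under
(ii). Under (i), $\beta_k$ is a constant, and the formula for the second
moment of a mean of independent copies gives
\begin{align}
\E_k[\|\bar u_k\|^2]
&=\tfrac1N\,\E_k[\|u_k^1\|^2]
+\big(1-\tfrac1N\big)\|\E_k[u_k^1]\|^2\nonumber\\
&\le\Lambda_N\,\E_k[a_k].\label{eq-moment}
\end{align}
All these expectations are finite. Indeed, \eqref{eq-size} bounds
$|r_k|$ by a constant multiple of $v_k$, so integrability passes from
$v_k$ to every term of \eqref{eq-key}, and $\E[v_0]<\infty$.
\end{IEEEproof}

\noindent Summing this relation gives the sublinear rate.

\begin{theorem}\label{thm-sublinear}
Let Assumptions~\ref{as-problem}--\ref{as-bounded} hold, and let each
$\omega_k^i$ have law $\pi$ given $\F_{k-1}$. For each of the rules
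(i)--(iii) and all $k\ge1$, the average
$\hat x_k=\frac1k\sum_{j=0}^{k-1}x_j$ satisfies
\[
\big(\E[G(\hat x_k)]\big)^2\le
\frac{\cL M_g^2\,\E[\dist^2(x_0,X^*)]}{\delta(2-\delta)\,k}.
\]
\end{theorem}

\begin{IEEEproof}
The function $G^2$ is convex, and $G(x_j)^2\le h_j$ by Jensen's
inequality. Hence
\[
\big(\E[G(\hat x_k)]\big)^2\le\E[G(\hat x_k)^2]
\le\frac1k\sum_{j=0}^{k-1}\E[h_j]\le\frac{\E[v_0]}{\gamma k},
\]
where the last step telescopes the expectation of \eqref{eq-descent}.
\end{IEEEproof}

\noindent Under regularity, the same relation is a contraction.

\begin{theorem}\label{thm-linear}
Let Assumptions~\ref{as-problem}--\ref{as-regular} hold, take any of the
rules (i)--(iii), and put
\[
q=1-\frac{\delta(2-\delta)}{\cL\,cM_g^2}.
\]
Then $q\in[0,1)$ unless $x_0\in X^*$ a.s. In either case, for all
$k\ge0$ and $\epsilon>0$,
\begin{gather}
\E[\dist^2(x_k,X^*)]\le q^k\,\E[\dist^2(x_0,X^*)],\label{eq-linear}\\
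\begin{split}
&\prob{\dist^2(x_\ell,X^*)\le\epsilon\ \ \forall\ell\ge k}\\
&\qquad\qquad\ge1-\frac{q^k}{\epsilon}\,\E[\dist^2(x_0,X^*)],
\end{split}\label{eq-tail}
\end{gather}
and $\dist(x_k,X^*)\to0$ a.s.
\end{theorem}

\begin{IEEEproof}
If $\E[v_0]=0$, then every $v_k$ vanishes by \eqref{eq-descent} and
there is nothing to prove. Otherwise, use $h_k\ge v_k/c$ in
\eqref{eq-descent} to get $0\le\E[v_{k+1}]\le q\,\E[v_k]$. The case
$k=0$ forces $q\ge0$, and iterating gives \eqref{eq-linear}.

Now fix $m$, and let $B_k$ be the event that $v_\ell>\epsilon$ for some
$\ell$ with $k\le\ell\le m$. We show by downward induction on
$k\le m+1$ that
\[
\epsilon\,\E_k[\mathbf 1_{B_k}]\le v_k.
\]
For $k=m+1$ the event is empty. For $k\le m$ the claim is obvious on
$\{v_k>\epsilon\}$. On the complement, which belongs to $\F_{k-1}$, we
have $\mathbf 1_{B_k}=\mathbf 1_{B_{k+1}}$, and so
\[
\epsilon\,\E_k[\mathbf 1_{B_k}]
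=\E_k\big[\epsilon\,\E_{k+1}[\mathbf 1_{B_{k+1}}]\big]
\le\E_k[v_{k+1}]\le v_k.
\]
Taking expectations, letting $m\to\infty$ and applying
\eqref{eq-linear} gives \eqref{eq-tail}. Letting $k\to\infty$ in
\eqref{eq-tail} shows that $\limsup_\ell v_\ell\le\epsilon$ a.s. As
$\epsilon>0$ is arbitrary, $v_\ell\to0$ a.s.
\end{IEEEproof}

\begin{remark}\label{rem-compare}
Theorems~\ref{thm-sublinear} and~\ref{thm-linear} contain Theorems 4--5
of \cite{NN19} (rule (i)), Theorems 6--7 (rule (ii)) and Theorems 8--9
(rule (iii)). For $N=1$ we have $\lambda_k=\cL=1$, and they also give
the single-sample Theorems 1--2 there. The hypothesis
$cM_g^2\ge1/\cL$ of Theorems 5, 7 and 9 was not used. Neither was the
independence within a batch assumed in Theorems 6 and 8.
\end{remark}

\subsection{Related work}
\noindent The closest work is \cite{NN19}, to which the algorithm, the
three rules and the rates above are due. The expansion of the square
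that opens the proof of Lemma~\ref{lem-descent} and the computation
\eqref{eq-moment} both appear there. Our changes are the common form
\eqref{eq-key}, which replaces their Lemmas 4, 7, 8 and 9, and the
direct proof of Theorem~\ref{thm-linear}. Their auxiliary Lemmas 1, 3
and 5 are then unnecessary.

The ingredients are classical. Inequality \eqref{eq-cut} is the basic
property of Polyak's step \cite{Pol69}. Adaptive extrapolation goes back
to Pierra \cite{Pie84} and, for subgradient projections, to Combettes
\cite{Com97}. The factor $\Lambda_N$ occurs for linear systems in
\cite{RT17} and for exact projections in \cite{NRP18}. Parameters of the
type $L_N$ and $L_N^k$ occur in \cite{Nec19,NedNec19}. The induction in
Theorem~\ref{thm-linear} is a known proof of Ville's maximal inequality
\cite{Vil39}, in the style of \cite{DS65}.

Among later works, Combettes and Madariaga \cite[Theorem 3.2]{CM25} also
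unify stochastic iterations through a descent inequality whose remainder
is controlled only in conditional mean. They work in Hilbert space and
rely on the Robbins--Siegmund theorem. Their inequality measures the
decrease by the squared length of the step, which here would give
$\|\bar u_k\|^2/\lambda_k^2$ in place of $a_k/\lambda_k$. The two agree
under rule (iii). Under the constant rules the former can be much
smaller, and it is the latter that yields the constants of \cite{NN19}.
Bregman variants for smooth proximity functions are treated in
\cite{ZCWZ26}, and minibatch Polyak steps are analyzed in \cite{RZ21}
for a different notion of approximate solution.

\subsection{When does minibatching help?}
\noindent The bounds above improve on the single-sample ones exactly
when $\cL<1$. Under independent sampling, however, a batch may consist
of $N$ copies of one violated constraint, so $L_N=1$. Discarding null
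sets of batches does not change this. If $G(x)>0$, the law of
$u_\omega(x)$ has a nonzero support point, and all $N$ steps fall in any
given neighborhood of it with positive probability. The ratio that
defines $L_N$ therefore comes arbitrarily close to $1$.

Thus, for independent sampling, only rule (i) has so far been shown to
gain from the minibatch, and that rule requires the value of $L$.
Relation \eqref{eq-key} shows that the adaptive rule gains as much
without it. This supplement is not needed for the results of
\cite{NN19}.

\begin{theorem}\label{thm-adaptive}
Under independent sampling, Lemma~\ref{lem-descent} and
Theorems~\ref{thm-sublinear}--\ref{thm-linear} hold for rule (iii) with
$\cL$ replaced by $\Lambda_N=1/N+(1-1/N)L$.
\end{theorem}

\begin{IEEEproof}
Convexity of $t\mapsto1/t$ gives
$1/\lambda_k\ge2/\Lambda_N-\lambda_k/\Lambda_N^2$. Multiply by $a_k$,
then use $\lambda_ka_k=\|\bar u_k\|^2$ and \eqref{eq-moment}:
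\[
\E_k\Big[\frac{a_k}{\lambda_k}\Big]
\ge\frac{2\,\E_k[a_k]}{\Lambda_N}
-\frac{\E_k[\|\bar u_k\|^2]}{\Lambda_N^2}
\ge\frac{\E_k[a_k]}{\Lambda_N}.
\]
Since $r_k=0$ and $\E_k[a_k]\ge h_k/M_g^2$, relation \eqref{eq-key}
yields \eqref{eq-descent} with $\Lambda_N$ in place of $\cL$. The proofs
of the two theorems depend on the stepsize only through
\eqref{eq-descent}.
\end{IEEEproof}

\noindent The estimate in this proof is a form of the Cauchy--Schwarz
bound $\E[a^2/b]\ge(\E[a])^2/\E[b]$. Related minibatch speedups are
known for model-based methods on interpolation problems \cite{CCD21}.

\section{Conclusions}\label{sec-concl}
\noindent The three stepsizes of \texttt{M-SSP} are three ways of making
the remainder in \eqref{eq-key} nonpositive in conditional mean. This
gives one descent lemma, from which the sublinear rate, the linear rate,
the bound in probability and almost sure convergence each follow in a
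few lines, with the constants of \cite{NN19}. Under independent
sampling, the adaptive stepsize also has the same guarantee as the
stepsize tuned to $L$.

\end{document}
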